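# Fourier Sampling at the Information Dimension for Generative Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal produced by a generator with $k$ latent variables can be recovered from $k$ Gaussian measurements, up to logarithmic factors. For Fourier measurements, Christoffel sampling bounds multiply this count by a coherence constant, which is at least $k/2$ for a nondegenerate generator. We prove that translation invariance removes this penalty for large images. Every stationary ergodic prior of finite variance can be recovered from Fourier coefficients, with vanishing mean squared error, at the rate given by its information dimension. No incoherence, mixing or smoothness is assumed. For a Lipschitz convolutional generator, $(1+o(1))k/2$ complex coefficients suffice. For every convolutional ReLU generator, a fixed Fourier mask attains the exact threshold among all linear measurement schemes, including adaptive ones. We also prove an exact state evolution for a plug-and-play iteration with arbitrary Lipschitz local denoisers. It yields an explicit sampling density, with a measurement count proportional to the rate-distortion function of the prior.

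## 1 Introduction

Compressed sensing [1, 2] asks for a signal $\mathbf f^*\in\mathbb C^n$ given $m\ll n$ linear measurements

$$\mathbf y=\mathbf A\mathbf f^*+\mathbf e .$$

When $\mathbf A$ is Gaussian, the required $m$ depends only on the complexity of the signal model. For a Lipschitz generator it is the latent dimension $k$ times a logarithm [3]. For a general prior it is governed by a logarithmic covering number [4]. For memoryless and stationary sources, the corresponding rates are information dimensions and their relatives [5–7].

In applications such as MRI, the rows of $\mathbf A$ must come from the Fourier transform, and only the choice of frequencies is free. The leading design rule for generative models is *Christoffel sampling* [8–11]. It requires about $\kappa k$ measurements, where $\kappa$ sums, over all frequencies, the largest fraction of energy that a difference of two model signals can place at that frequency. DeLise and Dexter [12] extend this theory to prompt-conditioned generators. Rowbottom et al. [13] obtain a bound of the same product form for posterior sampling.

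The factor $\kappa$ is a serious loss. Tangent vectors are limits of normalized differences, so $\kappa\ge k/2$ whenever the generator has a Jacobian of rank $k$ at some point. For a convolutional generator, $k$ is a fixed fraction of $n$, and the bound then exceeds $n$ for large images.

Sharper results for structured measurements concern much narrower priors. Partial Hadamard matrices achieve the information dimension of i.i.d. discrete-continuous mixtures [14], and Gabor measurements have been proposed for the same purpose [15]. Universality theorems cover regularized regression with randomly signed structured matrices [16]. A recent guarantee for diffusion models with subsampled bases treats the Bernoulli–Gaussian prior [17].

This paper asks whether Fourier measurements are really less efficient than unrestricted ones for general image priors. We show that translation invariance is enough for them to reach the information dimension.

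### 1.1 Contributions

- We prove a sample complexity bound for noisy Fourier measurements that holds for every stationary ergodic prior and has no coherence factor (Theorem 3.1). Without noise, it reduces to the information dimension (Corollary 3.2).
- We show that $(1+o(1))k$ real numbers suffice for Lipschitz convolutional generators. For ReLU generators we prove a matching converse against all adaptive linear measurements (Theorem 3.3).
- We prove an exact state evolution for variable-density Fourier sampling with local denoisers. This gives an explicit sampling density and covers prompt mismatch (Theorem 3.5).

The proofs draw on several earlier ideas. Measuring where the posterior variance is large is standard for Gaussian processes [18]. Reeves and Pfister [19] use a conditional central limit theorem to evaluate the information in one additional Gaussian measurement. Martingale approximation goes back to Gordin [20], and Peligrad and Wu [21] apply it to Fourier transforms of stationary processes. Weak side observations are used to suppress posterior correlations in [22]. Our main new step is an information bound for a narrow frequency band, conditional on an arbitrary set of frequencies already measured (Proposition B.2).

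## 2 Active learning problem setup

### 2.1 Stationary priors and Fourier measurements

A *prior* is a stationary ergodic random field $X=(X_t)_{t\in\mathbb Z^d}$, real or complex, with $\mathbb E|X_0|^2<\infty$. In a conditional model, each prompt $c$ specifies its own prior. Let $D=\{0,\dots,N-1\}^d$ and $n=N^d$. The target is the restriction $\mathbf f^*=X_D$. Limits are taken as $N\to\infty$ with the prior fixed.

Let $\mathbf F$ be the unitary discrete Fourier transform. Its frequencies form a grid in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. A *mask* is a list $\Omega=(\omega_1,\dots,\omega_m)$ of grid frequencies, with repetitions allowed and counted. We observe

$$y_j=(\mathbf F\mathbf f^*)(\omega_j)+\sigma e_j,\qquad j=1,\dots,m,$$

where the $e_j$ are independent circular complex Gaussians of unit variance. Fields $Z,Z'$ with i.i.d. entries of this kind are called *white*. The *error* of an estimate $\widehat{\mathbf f}$ is $n^{-1}\mathbb E\|\widehat{\mathbf f}-\mathbf f^*\|_2^2$.

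A *local map* applies one Lipschitz function to a fixed finite window around every pixel, with periodic boundary conditions on $D$. Convolutional ReLU networks of stride one are examples.

### 2.2 Information dimension and convolutional generators

All logarithms are natural.

**Definition 2.1 (Information rate and dimension).** For a white field $Z$ independent of $X$, set

$$I(\sigma)=\lim_{N\to\infty}\frac1n\,I(X_D;X_D+\sigma Z_D),\qquad \Delta=\liminf_{\sigma\to0}\frac{I(\sigma)}{\log(1/\sigma)} .$$

The first limit exists by subadditivity. The number $\Delta$ is the lower information dimension rate [5, 23], written in terms of the Gaussian channel. It counts real degrees of freedom per pixel.

**Definition 2.2 (Convolutional generator).** Fix a stride $a$ and i.i.d. latent vectors $z_j\sim\mathcal N(0,\mathbf I_{k_0})$, $j\in\mathbb Z^d$. A *convolutional generator* fills each tile $aj+\{0,\dots,a-1\}^d$ with the values

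$$g\big((z_{j+i})_{\|i\|_\infty\le w}\big),$$

where $g$ is Lipschitz and may depend on a prompt. It is a *ReLU generator* if $g$ is piecewise affine with finitely many pieces. Translating the output by a uniformly random element of $\{0,\dots,a-1\}^d$ gives a stationary ergodic field, which we call its prior.

Up to boundary terms, an image with $n$ pixels has $k=k_0n/a^d$ latent variables. The map from latents to image is Lipschitz with a constant $L_G$ independent of $N$.

## 3 Main theoretical results

### 3.1 Sample complexity without coherence

**Theorem 3.1 (Sample complexity for stationary priors).** *Let $X$ be any prior, let $\theta\ge\sigma^2>0$, and let $\varepsilon>0$. For all sufficiently large $N$, there are a deterministic mask with*

$$\frac mn\le\frac{I(\sigma)}{\log(1+\theta/\sigma^2)}+\varepsilon \tag{1}$$

*and a decoder with error at most $\theta+\varepsilon$. The decoder consists of two weighted inverse Fourier transforms followed by a local map that does not depend on $N$.*

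The denominator in (1) is the capacity of a complex Gaussian channel with signal power $\theta$. The proof shows that, while the residual power at some unmeasured frequencies exceeds $\theta$, a sufficiently narrow band of them delivers information at this rate. The total information available is $I(\sigma)$, which limits how many bands can be added.

**Corollary 3.2 (Recovery at the information dimension).** *For every prior, there are masks with $2m\le(\Delta+o(1))n$ and decoders whose error from noiseless data tends to zero.*

The factor two appears because each coefficient supplies two real numbers. We next specialize to generators and prove that the rate is exact.

**Theorem 3.3 (Exact threshold for convolutional generators).** *Let $X$ be the prior of a convolutional generator.*

1. *We have $I(\sigma)\le\frac kn\big(1+\frac12\log(1+L_G^2/\sigma^2)\big)$. Hence $\Delta\le k/n$, and $(1+o(1))k/2$ noiseless Fourier coefficients give vanishing error.*
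2. *Suppose the generator is a ReLU generator, and let $\alpha<\Delta$. There is $\theta_0>0$ such that, for all large $N$, every scheme taking at most $\alpha n$ real linear measurements has error at least $\theta_0$. The measurements may be noiseless, randomized and adaptive, and the decoder may be arbitrary.*

**Remark 3.4 (Comparison with uniform guarantees).** The bounds in [8–12] hold at finite $n$ and control all pairs of model signals. Ours are asymptotic and averaged over the prior. The averaging is necessary. The generator $X_t=\max(z_t-b,0)$ has $\Delta=\mathbb P(z_0>b)$, which is arbitrarily small. Its range has nonempty interior, so separating all pairs of its outputs requires $n$ real measurements.

### 3.2 Recovery with local denoisers

The mask in Theorem 3.1 comes from an existence argument. We now give an explicit random design that works with any family of local denoisers, such as those of a convolutional diffusion model.

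Fix $\sigma>0$, precisions $0=\gamma_0<\dots<\gamma_r$ with $h_\ell=\gamma_\ell-\gamma_{\ell-1}<\sigma^{-2}$, and local maps $\phi_1,\dots,\phi_r$. Define the denoising residuals and their powers by

$$R^{(0)}=X,\qquad R^{(\ell)}=X-\phi_\ell(X+\gamma_\ell^{-1/2}Z),\qquad \mathcal E_\ell=\mathbb E|R^{(\ell)}_0|^2 .$$

Let $s_\ell(\omega)$ be the power spectrum of $R^{(\ell)}$, averaged over the cell containing $\omega$ in a partition of $\mathbb T^d$ into small cubes. The partition is refined slowly with $N$, as specified in Lemma B.1. Include each grid frequency in $\Omega_\ell$ independently with probability

$$p_\ell(\omega)=\frac{h_\ell\,(s_{\ell-1}(\omega)+\sigma^2)}{1+h_\ell\, s_{\ell-1}(\omega)}. \tag{2}$$

All these masks are drawn before acquisition. Write $y_\ell$ for the data on $\Omega_\ell$, set $\mathbf f_0=0$, and iterate

$$\mathbf F\mathbf w_\ell=\mathbf F\mathbf f_{\ell-1}+\frac{\mathbf 1_{\Omega_\ell}}{p_\ell}\,(y_\ell-\mathbf F\mathbf f_{\ell-1}),\qquad \mathbf f_\ell=\phi_\ell\Big(\frac1{\gamma_\ell}\sum_{j\le\ell}h_j\mathbf w_j\Big). \tag{3}$$

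**Theorem 3.5 (State evolution).** *For every prior and all local maps $\phi_\ell$, the error of $\mathbf f_\ell$ converges to $\mathcal E_\ell$. With probability tending to one, the total number of measurements satisfies*

$$\frac mn\le\sum_{\ell=1}^r h_\ell(\mathcal E_{\ell-1}+\sigma^2)+o(1).$$

Let $\mathcal R(\theta)$ be the rate-distortion function of $X$, that is, the limit of $n^{-1}\inf I(\mathbf f^*;\widetilde{\mathbf f})$ over random $\widetilde{\mathbf f}$ with error at most $\theta$.

**Corollary 3.6 (Recovery at the rate-distortion rate).** *For $\theta\ge\sigma^2$ and $\varepsilon>0$, there are precisions and local denoisers for which (3) has limiting error at most $2\theta+\varepsilon$. With probability tending to one, it uses $m\le(3\mathcal R(\theta)+\varepsilon)n$ measurements.*

This is an asymptotic Fourier counterpart of the Gaussian guarantee in [4]. Iteration (3) is related to denoising-based message passing [24] and to VDAMP [25], whose state evolution for variable-density sampling was observed empirically. Using a fresh mask in each round removes the need for an Onsager correction.

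**Remark 3.7 (Prompt mismatch).** The denoisers need not match the prior. Suppose $X$ has prompt $c_*$ and the denoisers have prompt $c_r$, and put $\mathcal K=\sum_\ell h_\ell(s_{\ell-1}+\sigma^2)$. If every $h_\ell\sigma^2\le1/2$, then $\sum_\ell-\log(1-p_\ell)\le2\mathcal K$. By Poissonization and thinning, the masks can be extracted with high probability from

$$m\ge3\max_\omega\frac{\mathcal K(\omega)}{\mu_{c_s}(\omega)}$$

independent draws from any sampling distribution $\mu_{c_s}$. This has the form of the compatibility factor in [12]. Residual spectra replace the Christoffel function, and there is no further factor of $k$.

## 4 Conclusion

For stationary ergodic priors, well-chosen Fourier coefficients suffice for recovery at the information dimension. For convolutional ReLU generators, no linear measurement scheme has a lower threshold. The results require images that are large relative to the dependence scale of the prior, and they do not cover architectures with global attention. Three questions remain:

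1. How large must $N$ be? The proof of Theorem 3.1 gives no rate of convergence.
2. Can independent variable-density sampling attain the exact threshold of Corollary 3.2?
3. For ReLU generators, can the error be made $O(\sigma^2)$ at every rate above that threshold?

## Appendix A. Gaussian channels and band-pass fields

### A.1 Information inequalities

For a square-integrable random vector $u$ and a sigma-field $\mathcal H$, write

$$\mathsf I(u\mid\mathcal H)=I(u;u+\sigma z\mid\mathcal H),\qquad \operatorname{mmse}(u\mid\mathcal H)=\mathbb E\|u-\mathbb E[u\mid\mathcal H]\|^2,$$

where $z$ is white and independent of everything else.

Let $w=u+h^{-1/2}z$. The I-MMSE identity [26] states that the derivative of $I(u;w\mid\mathcal H)$ in $h$ is $\operatorname{mmse}(u\mid\mathcal H,w)$. This derivative is nonincreasing, so the information is concave in $h$ and

$$h\operatorname{mmse}(u\mid\mathcal H,w)\le I(u;w\mid\mathcal H)\le h\operatorname{mmse}(u\mid\mathcal H). \tag{4}$$

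**Lemma A.1.** *The following hold.*

- *(a) $\mathsf I(Au+v\mid\mathcal H)\le\mathsf I(u\mid\mathcal H)$ if $\|A\|\le1$ and $v$ is $\mathcal H$-measurable.*
- *(b) $\mathsf I(u,u'\mid\mathcal H)\le\mathsf I(u\mid\mathcal H)+\mathsf I(u'\mid\mathcal H)$.*
- *(c) $\mathsf I(u,u'\mid\mathcal H)\ge\mathsf I(u\mid\mathcal H)+\mathsf I(u'\mid\mathcal H')$ if $\mathcal H'\supseteq\mathcal H$ determines either $u$ or a noisy copy $u+\sigma z$, with $z$ white and independent of $(u,u',\mathcal H)$.*
- *(d) $\sqrt{\mathsf I(u\mid\mathcal H)}\le\sqrt{\mathsf I(u'\mid\mathcal H)}+\sigma^{-1}(\mathbb E\|u-u'\|^2)^{1/2}$.*

*Proof.* Part (a) is data processing: apply $A$ to the noisy vector and add the missing noise.

By the chain rule, $\mathsf I(u,u'\mid\mathcal H)=\mathsf I(u\mid\mathcal H)+\mathsf I(u'\mid\mathcal H,u+\sigma z)$. The last term is a conditional differential entropy minus a constant, so it decreases under further conditioning. This gives (b) and (c).

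For (d), split the noise variance into fractions $1-\lambda$ and $\lambda$, and attach them to $u'$ and $u-u'$ respectively. Data processing, (b), concavity and (4) give

$$\mathsf I(u\mid\mathcal H)\le\frac{\mathsf I(u'\mid\mathcal H)}{1-\lambda}+\frac{\mathbb E\|u-u'\|^2}{\lambda\sigma^2}.$$

Minimize over $\lambda\in(0,1)$. ∎

### A.2 Band-pass fields

We realize $X$ and independent white fields on their product sequence space, with shifts $T^t$. This system is ergodic, being the product of an ergodic system and an i.i.d. one. For a stationary field $U$ and a shift-invariant sigma-field $\mathcal H$, put

$$\bar{\mathsf I}(U\mid\mathcal H)=\lim_N n^{-1}\mathsf I(U_D\mid\mathcal H).$$

By Lemma A.1(a) and (b), the limit exists and equals the infimum over $N$.

The spectral measure $\mu_U$ is defined by $\mathbb E\,U_t\overline{U_0}=\int e^{2\pi i\omega\cdot t}\,d\mu_U(\omega)$. For a Borel set $S\subseteq\mathbb T^d$, let $U^S$ be the image of $U$ under the spectral projection of the shifts onto $S$. Its spectral measure is $\mu_U$ restricted to $S$. Conditional expectation on $\mathcal H$ commutes with the shifts, and hence with these projections.

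We write $|S|$ for Lebesgue measure and $\Pi_S$ for the projection of $\mathbb C^D$ onto the grid frequencies in $S$. Finally, set

$$\Phi(S)=\bar{\mathsf I}(X^S).$$

**Lemma A.2.** *If $\mu_X(\partial S)=0$, then $n^{-1}\mathbb E\|\Pi_SX_D-X^S_D\|^2\to0$. For any disjoint Borel sets $S$ and $J$,*

$$\Phi(S\cup J)=\bar{\mathsf I}(X^S,X^J).$$

*In particular, $\Phi$ is monotone and bounded by $I(\sigma)$.*

*Proof.* The expected periodogram $n^{-1}\sum_\omega\mathbb E|\mathbf FX_D(\omega)|^2\delta_\omega$ converges weakly to $\mu_X$, since its Fourier coefficients converge. Replacing $\mathbf 1_S$ by a trigonometric polynomial $P$ therefore changes both $\Pi_SX_D$ and $X^S_D$ by $\int|\mathbf 1_S-P|^2d\mu_X+o(1)$ in mean square per pixel. This integral can be made arbitrarily small. For $P$, circular and ordinary convolution agree outside $O(N^{d-1})$ sites. The first claim follows.

The pair $(\Pi_SX_D,\Pi_JX_D)$ is an isometric image of $\Pi_{S\cup J}X_D$. Lemma A.1(a) and (d) thus give the identity for sets with $\mu_X$-null boundaries. Any disjoint Borel pair can be approximated in $\mu_X$-measure by a disjoint pair of such sets, and (d) passes the identity to the limit. ∎

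## Appendix B. Proofs

### B.1 Gaussian aliasing and state evolution

Say that random vector-valued fields $u=u^{(N)}$ on the periodic grid $D$ *converge locally* to a stationary field $U$ if two conditions hold:

- For every bounded continuous function $\psi$ of finitely many sites, $n^{-1}\sum_t\psi(u_{t+\cdot})\to\mathbb E\psi(U)$ in probability.
- $n^{-1}\mathbb E\|u\|^2\to\mathbb E|U_0|^2$.

These conditions make $|u_t|^2$ uniformly integrable for a uniformly random site $t$. Hence the averages also converge, in $L^1$, for continuous $\psi$ of quadratic growth.

Restrictions of ergodic fields converge locally by the ergodic theorem. Local convergence is preserved by appending the output of a local map, by appending independent white noise, and by perturbations of mean square $o(n)$.

**Lemma B.1 (Aliasing is asymptotically white).** *Suppose $u$ converges locally to $U$ and has components $\mathbf f^*,\mathbf g$ with limits $X,\widetilde X$. Let $0<h<\sigma^{-2}$. Draw a fresh mask $\Omega$ by (2), using the spectrum of $X-\widetilde X$, and form $\mathbf w$ by (3) with $\mathbf g$ in place of $\mathbf f_{\ell-1}$. Then $(u,\mathbf w)$ converges locally to $(U,X+h^{-1/2}Z)$, where $Z$ is white and independent of $U$. With probability tending to one,*

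$$|\Omega|/n\le h\big(\mathbb E|X_0-\widetilde X_0|^2+\sigma^2\big)+o(1).$$

*Proof.* Represent the measurement noise as the restriction of $\sigma\mathbf Fz$ to $\Omega$, with $z$ white. Put $x=\mathbf f^*-\mathbf g+\sigma z$ and

$$\nu_N=\frac1n\sum_\omega|\mathbf Fx(\omega)|^2\delta_\omega,\qquad \nu=\mu_{X-\widetilde X}+\sigma^2d\omega .$$

The Fourier coefficients of $\nu_N$ are empirical autocorrelations, so they converge in $L^1$ to those of $\nu$. Thus $\nu_N(C)\to\nu(C)$ in $L^1$ for each cube $C$ with $\nu$-null boundary. Choose partitions into congruent cubes of this kind. Let their mesh tend to zero so slowly that it is much larger than $1/N$ and

$$\sum_C\mathbb E|\nu_N(C)-\nu(C)|\to0 .$$

On a cell $C$ we have $s+\sigma^2=\nu(C)/|C|$, and $h\sigma^2\le p\le h(s+\sigma^2)$. The bound on $|\Omega|$ follows from Chebyshev's inequality.

Let $\tau^2=h^{-1}-\sigma^2$ and $\eta_\omega=\mathbf 1_\Omega(\omega)/p(\omega)-1$. The $\eta_\omega$ are independent, centered and uniformly bounded, with variance $v=\tau^2/(s+\sigma^2)$. Moreover,

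$$\mathbf w=\mathbf f^*+\sigma z+\mathbf a,\qquad \mathbf a=\mathbf F^{-1}(\eta\,\mathbf Fx).$$

The measure $v\nu_N$ satisfies $\sum_C\mathbb E\big|(v\nu_N)(C)-\tau^2|C|\big|\to0$. In probability, it therefore converges weakly to $\tau^2d\omega$, and its largest atom $\beta_N$ tends to zero. Also $n^{-1}\mathbb E\|\mathbf a\|^2\to\tau^2$.

Fix a finitely supported $\varphi$, and let $\widehat\varphi(\omega)=\sum_j\varphi_je^{-2\pi i\omega\cdot j}$. Then

$$\Theta_t:=\operatorname{Re}\sum_j\overline{\varphi_j}\,\mathbf a_{t+j}=\sum_\omega\eta_\omega\operatorname{Re}(\alpha_\omega e^{2\pi i\omega\cdot t}),\qquad \alpha_\omega=n^{-1/2}\,\mathbf Fx(\omega)\overline{\widehat\varphi(\omega)}.$$

Given $(u,z)$, the covariance of $\Theta_t$ and $\Theta_{t'}$ is $\frac12\operatorname{Re}[\Gamma_1(t-t')+\Gamma_2(t+t')]$, where

$$\Gamma_1(t)=\sum_\omega v|\alpha_\omega|^2e^{2\pi i\omega\cdot t},\qquad \Gamma_2(t)=\sum_\omega v\,\alpha_\omega^2e^{2\pi i\omega\cdot t}.$$

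In probability, $\Gamma_1(0)\to\tau^2\|\varphi\|^2$. Parseval's identity and the boundedness of $\eta$ and $v$ give

$$\frac1n\sum_t|\Gamma_i(t)|^2\lesssim\beta_N\,\nu_N(\mathbb T^d)\to0,\qquad \sum_\omega\mathbb E|\eta_\omega|^3\,|\alpha_\omega|^3\lesssim\sqrt{\beta_N}\,\nu_N(\mathbb T^d)\to0 .$$

Take $t,t'$ independent and uniform in $D$. The map $t\mapsto2t$ is at most $2^d$-to-one, so $\Gamma_2(2t)$ also tends to zero. By Lyapunov's theorem, the law of $(\Theta_t,\Theta_{t'})$ given $(u,z,t,t')$ converges in probability to that of two independent $\mathcal N(0,\tau^2\|\varphi\|^2/2)$ variables. Computing a second moment, we get

$$\frac1n\sum_t\psi\big((u,z)_{t+\cdot}\big)\Big(e^{i\Theta_t}-e^{-\tau^2\|\varphi\|^2/4}\Big)\to0\quad\text{in }L^2$$

for every bounded $\psi$. Taking $\psi$ to be a character and applying Lévy's continuity theorem shows that $\mathbf a$ converges locally, jointly with $(u,z)$, to independent white noise of variance $\tau^2$. Since $\sigma^2+\tau^2=h^{-1}$, the lemma follows. ∎

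*Proof of Theorem 3.5.* Apply Lemma B.1 inductively, with $u$ containing $\mathbf f^*$ and all earlier iterates. The fields $\mathbf w_j$ converge jointly to $X+h_j^{-1/2}Z^{(j)}$, with independent white $Z^{(j)}$. Their weighted average in (3) therefore converges to $X+\gamma_\ell^{-1/2}Z$. The local map $\phi_\ell$ preserves this convergence, and squared error has quadratic growth. Summing the mask sizes completes the proof. ∎

*Proof of Corollary 3.6.* Let $e(t)=\operatorname{mmse}(X_0\mid X+t^{-1/2}Z)$. Local maps approximate conditional expect values in $L^2$, so each $\mathcal E_\ell$ with $\ell\ge1$ can be made arbitrarily close to $e(\gamma_\ell)$. With a fine partition of $[0,\gamma]$, the rate in Theorem 3.5 approaches $\int_0^\gamma e(t)\,dt+\gamma\sigma^2$.

Observing the whole field is at least as informative as observing $D$, so the I-MMSE identity bounds this integral by $I(\gamma^{-1/2})$. For any $\widetilde{\mathbf f}$ with error at most $\theta$, the chain rule and (4) give

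$$I(\mathbf f^*;\mathbf f^*+\gamma^{-1/2}z)\le I(\mathbf f^*;\widetilde{\mathbf f})+\gamma\theta n.$$

Hence

$$\gamma\, e(\gamma)\le\int_0^\gamma e(t)\,dt\le\mathcal R(\theta)+\gamma\theta .$$

Take $\gamma=(\mathcal R(\theta)+\varepsilon/4)/\theta$. ∎

### B.2 Information in a narrow band

Fix a Borel set $S\subseteq\mathbb T^d$ and define

$$\mathcal H_\gamma=\text{the sigma-field generated by }X^S+\sigma Z\text{ and }X+\gamma^{-1/2}Z',\qquad e_S(\gamma)=\operatorname{mmse}(X_0\mid\mathcal H_\gamma).$$

Independent Gaussian observations of precisions $\gamma$ and $h$ are equivalent to one of precision $\gamma+h$. Hence $e_S$ is nonincreasing. Throughout this subsection, $\gamma>0$ is a continuity point of $e_S$, and

$$\mathcal H=\mathcal H_\gamma,\qquad R=X-\mathbb E[X\mid\mathcal H],\qquad \rho^2=\mathbb E|R_0|^2 .$$

**Proposition B.2 (Narrow-band information).** *The spectral measure of $R$ has a density $s$. If $s>\theta$ on a Borel set $E$ with $|E|>0$, then there is a Borel set $J\subseteq E$ with $|J|>0$ and*

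$$\bar{\mathsf I}(X^J\mid\mathcal H)\ge|J|\log(1+\theta/\sigma^2).$$

The proof uses three lemmas. Let $B=\{0,\dots,b-1\}^d$, and let $\mathcal I_b$ be the sigma-field of events invariant under $b\mathbb Z^d$. By ergodicity, the $b^d$ translates of any non-null event in $\mathcal I_b$ cover the space. So $\mathcal I_b$ is generated by at most $b^d$ atoms.

**Lemma B.3 (Martingale approximation).** *For each $\varepsilon>0$ there are $b$ and $C_0$ with the following property. Let a cube $V$ be tiled by translates $B_1,B_2,\dots$ of $B$, listed in any order. Then there are a filtration $(\mathcal F_j)$ with $\mathcal F_0=\mathcal H\vee\mathcal I_b$, and martingale differences $M_j\in\mathbb C^{B_j}$ with entries bounded by $C_0$, whose concatenation $M$ satisfies*

$$\mathbb E\|R_V-M\|^2\le\varepsilon^2|V|.$$

*Proof.* Put $\delta=\varepsilon^2/4$. Choose $h>0$ with $e_S(\gamma+h)\ge e_S(\gamma)-\delta$. Quantize each $X_t$ by the same finite-valued function to obtain $\xi_t$ with $\mathbb E|X_t-\xi_t|^2\le\delta$. Let $\mathcal F_j$ be generated by $\mathcal F_0$ and $\xi_{B_1},\dots,\xi_{B_j}$, and set

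$$M_j=\xi_{B_j}-\mathbb E[\xi_{B_j}\mid\mathcal F_{j-1}],\qquad \iota_j=H(\xi_{B_j}\mid\mathcal H)-H(\xi_{B_j}\mid\mathcal F_{j-1}).$$

By subadditivity, $H(\xi_B\mid\mathcal H)/|B|$ converges as $b\to\infty$ to its infimum $\bar H$. For large $b$, the chain rule gives

$$\sum_j\iota_j\le|V|\Big(\frac{H(\xi_B\mid\mathcal H)}{|B|}-\bar H\Big)+\log|B|\le h\delta|V|. \tag{5}$$

Next let $w=X_{B_j}+h^{-1/2}z$ with fresh noise $z$. By (4),

$$\begin{aligned}
h|B|\,e_S(\gamma+h)&\le I(X_{B_j};w\mid\mathcal H)\\
&=I(\xi_{B_j};w\mid\mathcal H)+I(X_{B_j};w\mid\mathcal H,\xi_{B_j})\\
&\le\iota_j+I(X_{B_j};w\mid\mathcal F_{j-1})+h\delta|B|\\
&\le\iota_j+h\operatorname{mmse}(X_{B_j}\mid\mathcal F_{j-1})+h\delta|B| .
\end{aligned}$$

Since $\operatorname{mmse}(X_{B_j}\mid\mathcal H)=|B|e_S(\gamma)$, Pythagoras' theorem yields

$$\mathbb E\big\|\mathbb E[X_{B_j}\mid\mathcal F_{j-1}]-\mathbb E[X_{B_j}\mid\mathcal H]\big\|^2\le2\delta|B|+\iota_j/h .$$

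The vector $R_{B_j}-M_j$ is the orthogonal sum of this difference and the centering of $(X-\xi)_{B_j}$ given $\mathcal F_{j-1}$. Its mean square is therefore at most $3\delta|B|+\iota_j/h$. Sum over $j$ and use (5). ∎

For a cube $Q$ of side $L$, write $\widehat u_Q(\omega)=|Q|^{-1/2}\sum_{t\in Q}u_te^{-2\pi i\omega\cdot t}$. Let $F_L$ be the product Fejér kernel. Then $\mathbb E|\widehat U_Q|^2=F_L*\mu_U$ for every stationary $U$.

**Lemma B.4 (The conditional spectrum is nearly deterministic).** *The measure $\mu_R$ has a density $s$. With $\varepsilon$ and $b$ as in Lemma B.3, the function $P_B(\omega)=\mathbb E[|\widehat R_B(\omega)|^2\mid\mathcal I_b]$ satisfies*

$$\int\mathbb E|P_B(\omega)-s(\omega)|\,d\omega\le4\rho\varepsilon .$$

*Proof.* Take $Q=\{0,\dots,L-1\}^d$ with $b\mid L$, and apply Lemma B.3 to $Q$. Define the conditional seminorm

$$\|u\|_\omega^2=|Q|^{-1}\,\mathbb E\Big[\Big|\sum_tu_te^{-2\pi i\omega\cdot t}\Big|^2\,\Big|\,\mathcal I_b\Big],$$

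and put $P_Q(\omega)=\|R_Q\|_\omega^2$. Parseval's identity gives $\int\mathbb E\|u\|_\omega^2\,d\omega=\mathbb E\|u\|^2/|Q|$.

Martingale orthogonality gives $\|M\|_\omega^2=\sum_j\|M_j\|_\omega^2$, and stationarity gives $\sum_j\|R_{B_j}\|_\omega^2=P_B(\omega)$. Two applications of the triangle inequality show that $\sqrt{P_Q}$ and $\sqrt{P_B}$ are within $2\varepsilon$ in $L^2(d\omega\,d\mathbb P)$. Both have norm $\rho$, so

$$\|P_Q-P_B\|_{L^1(d\omega\,d\mathbb P)}\le4\rho\varepsilon. \tag{6}$$

Taking expectations, $F_L*\mu_R$ is within $4\rho\varepsilon$ of $\mathbb EP_B$ in $L^1(d\omega)$. Letting $L\to\infty$ shows that $\mu_R$ is within $4\rho\varepsilon$, in total variation norm, of an absolutely continuous measure. As $\varepsilon$ is arbitrary, $\mu_R$ has a density $s$.

For $t\in B$ we have $P_Q\circ T^t=\|R_{Q+t}\|_\omega^2$. The cubes $Q$ and $Q+t$ differ in $o(|Q|)$ sites, so $\|P_Q\circ T^t-P_Q\|_1\to0$. The average of $P_Q\circ T^t$ over $t\in B$ is invariant under all shifts, and therefore equals $\mathbb EP_Q=F_L*s$. Thus $P_Q\to s$ in $L^1$, and (6) completes the proof. ∎

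For $\zeta\in\mathbb C^q$, let $\zeta^{\otimes2}$ be its outer product as a vector in $\mathbb R^{2q}$. Matrix norms below are operator norms.

**Lemma B.5 (Information in a martingale sum).** *Fix an integer $q$, a number $\delta>0$, and $0<\theta'\le\theta''<\infty$. There is $\beta>0$ with the following property. Let $(\zeta_j)$ be a finite martingale difference sequence in $\mathbb C^q$ with initial sigma-field $\mathcal G$. Suppose that, for some $v\in[\theta',\theta'']$,*

$$\|\zeta_j\|\le\beta\ \text{ for all }j,\qquad \mathbb E\Big\|\sum_j\zeta_j^{\otimes2}-\frac v2\mathbf I\Big\|\le\beta .$$

*Then $\mathsf I(\sum_j\zeta_j\mid\mathcal G)\ge q\big(\log(1+\theta'/\sigma^2)-\delta\big)$.*

*Proof.* We use McLeish's theorem [27] in the following form. If the increments of a real martingale difference array are bounded by constants tending to zero, and their sums of squares converge in probability to a constant, then their sums converge in law to a centered Gaussian with that variance.

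First let $\mathcal G$ be trivial, and suppose there are counterexamples with $\beta\to0$. Pass to a subsequence along which $v\to v_\infty\ge\theta'$. By McLeish's theorem and the Cramér–Wold device, the sums converge to a circular Gaussian with covariance $v_\infty\mathbf I$. Mutual information is lower semicontinuous under weak convergence. Its lower limit is therefore at least $q\log(1+v_\infty/\sigma^2)$, a contradiction.

For general $\mathcal G$, Markov's inequality bounds the conditional expectation of the matrix error by $\sqrt\beta$, outside an event of probability at most $\sqrt\beta$. Apply the first case, with $\delta/2$, to the regular conditional laws. Then average and decrease $\beta$. ∎

*Proof of Proposition B.2.* The density exists by Lemma B.4. Shrink $E$ so that $\theta<\theta'\le s\le\theta''$ on it. Set

$$\lambda=\log(1+\theta/\sigma^2),\qquad \lambda'=\log(1+\theta'/\sigma^2)>\lambda .$$

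Fix a small $\delta>0$. We will choose, in this order, an integer $K$, the number $\beta$ of Lemma B.5 for $q=K^d$, a small $\varepsilon\le\sqrt\delta$, the corresponding $b$, and a large multiple $L\ge K$ of $b$. The side $N$ then runs through multiples of $L$.

For $\omega\in\mathbb T^d$ and a cube $Q$ of side $L$, define

$$J_\omega=E\cap\big(\omega+[0,K/L)^d\big),\qquad A_\omega u_Q=\big(\widehat u_Q(\omega+l/L)\big)_{l\in\{0,\dots,K-1\}^d}.$$

The $q$ rows of $A_\omega$ are orthonormal, and

$$\int\|A_\omega u_Q\|^2\,d\omega=q\,\|u_Q\|^2/|Q| . \tag{7}$$

A vector on a sub-block of $Q$ is extended by zero before $A_\omega$ is applied.

*Step 1: $A_\omega$ sees little outside $J_\omega$.* By the spectral theorem,

$$\int_E\mathbb E\|A_\omega(R-R^{J_\omega})_Q\|^2d\omega=\sum_l\int_E\int_{\nu\notin J_\omega}F_L(\omega+l/L-\nu)\,s(\nu)\,d\nu\,d\omega .$$

The part with $\nu\notin E$ equals $\sum_l\int_{E^c}s(\nu)(F_L*\mathbf 1_E)(\nu-l/L)\,d\nu$. For fixed $K$ it tends to zero as $L\to\infty$, because the second factor is bounded by one and converges to $\mathbf 1_E$ in $L^1$.

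In the remaining part, $\nu\notin\omega+[0,K/L)^d$. All but an $O_d(K^{-1/2})$ fraction of the indices $l$ lie at distance at least $\sqrt K$ from the boundary of $[0,K)^d$. The mass of $F_L$ outside $[-\sqrt K/L,\sqrt K/L]^d$ is $O_d(K^{-1/2})$. So this part is $O_d(q\rho^2K^{-1/2})$. Taking $K$ and then $L$ large gives

$$\int_E\mathbb E\|A_\omega(R-R^{J_\omega})_Q\|^2\,d\omega\le\delta q. \tag{8}$$

*Step 2: Quadratic variation.* Let $Q=\{0,\dots,L-1\}^d$ and $L=b\ell$. For $j\in\{0,\dots,\ell-1\}^d$, entry $l$ of $A_\omega R_{B+bj}$ is

$$\ell^{-d/2}\,e^{-2\pi il\cdot j/\ell}\,e^{-2\pi ib\omega\cdot j}\;\widehat R_B(\omega+l/L)\circ T^{bj}.$$

As $L\to\infty$, we have $\widehat R_B(\omega+l/L)\to\widehat R_B(\omega)$ in $L^2$. Multiply entries $l$ and $l'$, with and without conjugation, and sum over $j$. Up to $o(1)$ in $L^1$, the two sums are

$$\ell^{-d}\sum_je^{-2\pi i(l-l')\cdot j/\ell}\,|\widehat R_B(\omega)|^2\circ T^{bj}$$

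and

$$\ell^{-d}\sum_je^{-2\pi i(l+l')\cdot j/\ell}\,e^{-4\pi ib\omega\cdot j}\,\widehat R_B(\omega)^2\circ T^{bj}.$$

Apply the mean ergodic theorem for $b\mathbb Z^d$ on subcubes where the slowly varying weight is nearly constant. The first sum converges in $L^1$ to $\mathbf 1_{l=l'}P_B(\omega)$. The second converges to zero unless $2b\omega$ is one of the countably many eigenfrequencies of this action. By dominated convergence,

$$\int\mathbb E\Big\|\sum_j(A_\omega R_{B+bj})^{\otimes2}-\frac{P_B(\omega)}2\mathbf I\Big\|\,d\omega\to0. \tag{9}$$

Translating $Q$ by an element of $L\mathbb Z^d$ shifts the field and multiplies all these vectors by one common phase. The integral in (9) is therefore unchanged.

Now tile $D$ by $n_Q=n/L^d$ such cubes, and tile each cube by translates of $B$. Order the blocks so that those within each cube are consecutive, and apply Lemma B.3. By (7) and Cauchy–Schwarz, replacing $R_{B_j}$ by $M_j$ changes the integral in (9), averaged over the cubes, by at most $q\varepsilon(2\rho+\varepsilon)$. Combining this with Lemma B.4, and taking $\varepsilon$ small and then $L$ large, we obtain

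$$\frac1{n_Q}\sum_Q\int\mathbb E\Big\|\sum_{B_j\subseteq Q}(A_\omega M_j)^{\otimes2}-\frac{s(\omega)}2\mathbf I\Big\|\,d\omega\le\beta\delta , \tag{10}$$

uniformly in $N$. For large $L$ we also have $\|A_\omega M_j\|\le C_0\sqrt q\,b^dL^{-d/2}\le\beta$.

*Step 3: Summing the information.* Let $\mathcal G_Q$ be the member of the filtration just before the first block of $Q$. It contains $\mathcal H$ and determines $M$ on all earlier cubes. By Lemma A.1(c),

$$\mathsf I\big((A_\omega M_Q)_Q\mid\mathcal H\big)\ge\sum_Q\mathsf I(A_\omega M_Q\mid\mathcal G_Q).$$

By (10) and Markov's inequality, Lemma B.5 applies for $\omega\in E$ outside a set whose measure, averaged over $Q$, is at most $\delta$. Hence

$$\frac1{qn_Q}\int_E\mathsf I\big((A_\omega M_Q)_Q\mid\mathcal H\big)\,d\omega\ge(|E|-\delta)(\lambda'-\delta).$$

Replace $M$ by $R$, using Lemma B.3 and (7). Then replace $R$ by $R^{J_\omega}$, using (8). Lemma A.1(d), Minkowski's inequality and Lemma A.1(a) give

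$$\Big(\frac1{qn_Q}\int_E\mathsf I(R_D^{J_\omega}\mid\mathcal H)\,d\omega\Big)^{1/2}\ge\sqrt{(|E|-\delta)(\lambda'-\delta)}-\frac{2\sqrt\delta}\sigma .$$

For small $\delta$, the right side exceeds $\sqrt{|E|\lambda}$. Note that $qn_Q=n(K/L)^d$, and that $n^{-1}\mathsf I(R_D^{J_\omega}\mid\mathcal H)\le\rho^2/\sigma^2$. Letting $N\to\infty$ gives

$$\int_E\bar{\mathsf I}(R^{J_\omega}\mid\mathcal H)\,d\omega>\lambda|E|(K/L)^d=\lambda\int_{\mathbb T^d}|J_\omega|\,d\omega .$$

Thus some $J=J_\omega$ satisfies $\bar{\mathsf I}(R^J\mid\mathcal H)>\lambda|J|$. It has positive measure, since otherwise $R^J=0$. Finally, $X^J-R^J$ is $\mathcal H$-measurable, so $\bar{\mathsf I}(X^J\mid\mathcal H)=\bar{\mathsf I}(R^J\mid\mathcal H)$. ∎

### B.3 Proof of the sample complexity bound

*Proof of Theorem 3.1.* Let $\lambda=\log(1+\theta/\sigma^2)$. Call a Borel set $S$ *efficient* if $\Phi(S)\ge\lambda|S|$. The empty set is efficient. Since $\Phi$ is monotone, so is any increasing union of a sequence of efficient sets.

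Starting from $S_1=\emptyset$, choose an efficient $S_{j+1}\supseteq S_j$ whose measure is within $1/j$ of the supremum over all such sets. The union $S$ is efficient and has no efficient superset of larger measure. By Lemma A.2,

$$|S|\le I(\sigma)/\lambda .$$

Choose a continuity point $\gamma<\sigma^{-2}$ of $e_S$ with $\gamma(\mathbb E|X_0|^2+\sigma^2)\le\varepsilon/3$, and use the notation of Section B.2. We claim that $s\le\theta$ almost everywhere outside $S$. Otherwise, Proposition B.2 supplies a set $J$ of positive measure disjoint from $S$. Since $\mathcal H$ determines $X^S+\sigma Z$, Lemmas A.2 and A.1(c) give

$$\Phi(S\cup J)\ge\Phi(S)+\bar{\mathsf I}(X^J\mid\mathcal H)\ge\lambda|S\cup J|.$$

This contradicts the choice of $S$.

The field $X^S+\sigma Z^S$ is $\mathcal H$-measurable, so $\int_Ss=\operatorname{mmse}(X_0^S\mid\mathcal H)\le\sigma^2|S|$. Therefore

$$\operatorname{mmse}(X_0\mid\mathcal H)=\int s\le\sigma^2|S|+\theta(1-|S|)\le\theta .$$

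It remains to return to finite images. Approximate $\mathbb E[X_0\mid\mathcal H]$ in $L^2$ by a local map $\phi$ of the two fields generating $\mathcal H$. Then approximate $S$, in the measure $\mu_X+d\omega$, by a finite union $S'$ of boxes whose boundaries are null for that measure. Since $\phi$ is Lipschitz, we can arrange that $|S'|\le|S|+\varepsilon/3$ and

$$\mathbb E\big|X_0-\phi(X^{S'}+\sigma Z,\;X+\gamma^{-1/2}Z')_0\big|^2\le\theta+\varepsilon/2 .$$

Measure the $(|S'|+o(1))n$ grid frequencies in $S'$. Fill the other frequencies with simulated noise of variance $\sigma^2$, and invert $\mathbf F$. This gives $\mathbf v=\Pi_{S'}\mathbf f^*+\sigma z$ with $z$ white. By Lemma A.2, $(\mathbf f^*,\mathbf v)$ converges locally to $(X,X^{S'}+\sigma Z)$.

Apply Lemma B.1 with $\mathbf g=0$ and $h=\gamma$. It produces $\mathbf w$ from at most $(\varepsilon/3+o(1))n$ further measurements. The estimate $\phi(\mathbf v,\mathbf w)$ has limiting error at most $\theta+\varepsilon/2$, and (1) holds with probability tending to one. Conditioning on that event and fixing a suitable realization of the mask proves the theorem. ∎

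*Proof of Corollary 3.2.* For fixed $\theta$, we have $\log(1+\theta/\sigma^2)\sim2\log(1/\sigma)$ as $\sigma\to0$. So some $\sigma\le\sqrt\theta$ makes the right side of (1) at most $\Delta/2+2\varepsilon$. The decoder can add this noise itself. Let $\theta$ and $\varepsilon$ tend to zero sufficiently slowly with $N$. ∎

### B.4 A convolutional specialization

*Proof of Theorem 3.3.* Given the random translation, $\mathbf f^*$ is an $L_G$-Lipschitz function of a standard Gaussian vector $\mathbf z$ of dimension $k'=k+o(n)$.

*Part 1.* Reveal the translation and $\mathbf z+(\sigma/L_G)\mathbf z'$, where $\mathbf z'$ is an independent copy of $\mathbf z$. These determine $\mathbf f^*$ up to total mean squared error $k'\sigma^2$. By the chain rule and (4),

$$\mathsf I(\mathbf f^*)\le d\log a+\frac{k'}2\log\Big(1+\frac{L_G^2}{\sigma^2}\Big)+k'.$$

Divide by $n$ and apply Corollary 3.2.

*Part 2.* Identify $\mathbb C^n$ with $\mathbb R^{2n}$. Let $\pi$ record the translation and the affine piece used on each tile meeting $D$. It takes at most $e^{C_1n}$ values, and $\mathbf f^*=\mathbf W_\pi\mathbf z+\mathbf b_\pi$. For $\sigma<1$, let $r_\pi$ be the number of singular values of $\mathbf W_\pi$ exceeding $\sigma$.

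Given $\pi$, split $\mathbf f^*$ along the span of the top $r_\pi$ left singular vectors and its orthogonal complement. The Gaussian capacity bound shows that the first part contributes at most

$$\frac{r_\pi}2\log\Big(1+\frac{2\,\mathbb E[\|\mathbf f^*\|^2\mid\pi]}{r_\pi\sigma^2}\Big)\le r_\pi\log(1/\sigma)+\mathbb E[\|\mathbf f^*\|^2\mid\pi]$$

to the information. By (4), the second part contributes at most $\mathbb E[\|\mathbf z\|^2\mid\pi]$. Adding $H(\pi)$ gives

$$nI(\sigma)\le\mathsf I(\mathbf f^*)\le C_2n+\mathbb E r_\pi\log(1/\sigma),$$

where $C_2$ is independent of $\sigma$ and $N$.

Put $\varepsilon=(\Delta-\alpha)/3$, and fix $\sigma$ so small that $\mathbb Er_\pi\ge(\Delta-\varepsilon)n$ for all $N$. Call a value $j$ of $\pi$ *large* if $r_j\ge(\alpha+\varepsilon)n$. Since $r_\pi\le2n$, the probability that $\pi$ is large is at least $\varepsilon/2$.

Fix the random seed of the measurement scheme and a large value $j$. Run the scheme on $\mathbf W_j\mathbf z+\mathbf b_j$, with $\mathbf z$ an unrestricted standard Gaussian. By induction on the measurements, the conditional law of $\mathbf z$ given the transcript is a standard Gaussian on an affine subspace of codimension at most $\alpha n$. By interlacing, the conditional covariance of the signal then has at least $q=\lceil\varepsilon n\rceil$ eigenvalues exceeding $\sigma^2$.

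A ball of radius $\sqrt{\theta n}$ in $\mathbb R^q$ has volume at most $(2\pi e\theta n/q)^{q/2}$. So the probability that the output lies within $\sqrt{\theta n}$ of this signal is at most

$$\Big(\frac{e\theta n}{q\sigma^2}\Big)^{q/2}\le\Big(\frac{e\theta}{\varepsilon\sigma^2}\Big)^{\varepsilon n/2},$$

provided $e\theta<\varepsilon\sigma^2$. Choose $\theta>0$, independently of $N$, so that this is at most $e^{-(C_1+1)n}$.

On the event $\pi=j$, the actual run coincides with this one. A union bound over the large values of $j$ gives

$$\mathbb P\big(\|\widehat{\mathbf f}-\mathbf f^*\|^2>\theta n\big)\ge\varepsilon/2-e^{-n}.$$

The claim follows with $\theta_0=\theta\varepsilon/4$. ∎
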